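# MFG with a long-lived penalty at random jump times: a short proof in the linear-quadratic case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alasseur, Campi, Dumitrescu and Zeng describe electricity consumers under a Demand Side Management (DSM) contract by a Mean-Field Game (MFG) with common noise and a penalty switched on at Poisson times. Suppose that the individual costs are quadratic, convex, and strictly convex in the effort, and that the pricing and divergence rules are affine and nondecreasing. Their main result is that the game then has a unique equilibrium, given by a decoupled system containing a Riccati BSDE with jumps, and that this equilibrium is approximately Nash for $n$ players. We give a short, self-contained proof. It uses one contraction, one scalar linear equation and one completed square. It needs no theory of nonlinear BSDEs, no filtering of stochastic integrals and no propagation of chaos. Under the same assumptions, it bounds the Nash error by $O(1/n)$.

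**Keywords:** Demand Side Management, mean-field games, Riccati BSDE with jumps, stochastic maximum principle, approximate Nash equilibrium.

## 1 Introduction

A DSM contract encourages consumers to move their electricity demand in time. It may expose them to a price that rises with total demand. It may also commit them to meet a collective target for a fixed duration whenever the system operator asks. In both cases each bill depends on the average behaviour of the population, so the consumers play a game.

**The model and its main theorem.** We work with the model of Alasseur, Campi, Dumitrescu and Zeng [1]. Their main result concerns the linear-quadratic case (Assumption 4.1 below) and has three parts.

- The associated Riccati BSDE with jumps has a unique bounded solution.
- The MFG has a unique equilibrium, which is an affine feedback computed from decoupled backward equations.
- Copies of this feedback form an $\varepsilon_n$-Nash equilibrium of the $n$-player game, with $\varepsilon_n\to0$.

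These are Theorem 4.1, Section 4.2 and Proposition 4.1 of [1]. All numbering and comparisons refer to its arXiv version of January 2021. We prove the three parts in Theorems 4.1–4.3, together with the maximum principle on which they rest. No result of [1] is used.

**Literature review.** MFG go back to [2, 3]. The model of [1] extends that of [4], and it is carried over to Cox processes in [5], again through the maximum principle. Scalar Riccati BSDEs with jumps can also be treated by existence and comparison theorems for nonlinear BSDEs, as in [6]. The matrix case is solved in [7]. The closest variational treatments of games are [8, 9], where the aggregate control is found first and the individual one afterwards. Their linear operators are deterministic, whereas here the coefficient of the aggregate control is random. A standard method for approximate equilibria, which treats large deviations of a player separately, is in [10]. An $O(1/n)$ error is obtained in [11] for another class of linear-quadratic games, by dynamic programming for the best response.

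Several devices below are borrowed. The computation of the gradient by Fubini's theorem is as in [12, 8]. The substitution $Y=\phi S+\psi$ is classical [13], and so is the separation of the mean from the individual part (see [14], and [15] for conditional means). The exponential formula for linear equations and Bielecki's weighted norm are textbook tools. The equilibrium formulas are those of [1].

**Main contributions.** The proof is simplified at three points.

1. *The Riccati equation.* In [1] one builds a monotone sequence of linear BSDEs, passes to the limit and proves uniqueness separately. We read one factor of the quadratic term as a discount rate. The resulting map is automatically nonnegative and bounded on nonnegative processes, and it is a contraction. Neither truncation nor comparison is needed.
2. *The equilibrium.* In [1] the adjoint BSDE is projected by a filtering theorem, two ansätze are verified, and uniqueness comes from a planner's problem. We show that one scalar equation is *equivalent* to its feedback form. This gives existence, uniqueness and the consistency condition together.
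3. *The $n$-player game.* In [1] propagation of chaos is combined with convergence estimates for the states and the backward components, and deviations are left to analogous arguments. We compute the effect of an arbitrary deviation exactly and complete a square.

The last step also gives a rate, which [1] does not. The geometric dynamics that [1] assumes for the demand are not needed. Section 3 is the usual convexity argument in compact form, and the gain lies in Section 4.

**Organization of the paper.** Section 2 sets up the finite game. Section 3 gives the optimality conditions for the representative consumer and for the planner. Section 4 proves the main result. We do not discuss the numerical part of [1].

## 2 The Model

Fix $T,\theta>0$, a target $\bar\alpha\in\mathbb R$, and a share $\pi\in[0,1]$ of standard consumers that does not depend on $n$. A complete probability space carries the following mutually independent objects:

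- Brownian motions $W^0,W^1,\dots$;
- Poisson processes $N^0$, of intensity $\lambda^0$, and $N^1,N^2,\dots$, of intensity $\lambda$, with compensated versions $\widetilde N^i$;
- identically distributed square-integrable pairs $(q_0^i,s_0^i)$, $i\ge1$.

Let $\mathbb F^0$ be generated by the common noise $(W^0,N^0)$. Let $\mathbb F^i$ be generated by the common noise and $(W^i,N^i,q^i_0,s^i_0)$, and let $\mathbb F^{(n)}$ be generated by $\mathbb F^1,\dots,\mathbb F^n$. All filtrations are augmented in the usual way.

For a filtration $\mathbb G$, let $\mathcal H^2(\mathbb G)$ be the space of progressive processes with finite norm for $\langle u,v\rangle=\mathbb E\int_0^Tu_tv_t\,dt$. Equalities in this space hold $dt\otimes d\mathbb P$-a.e. A process is *dominated* if its absolute value is bounded, for all $t$, by one square-integrable random variable. The dominated adapted càdlàg processes form $\mathcal S^2(\mathbb G)$.

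The set $\mathcal A(\mathbb G)$ of admissible controls consists of those $\alpha\in\mathcal H^2(\mathbb G)$ for which $\alpha_\tau\mathbf 1_{\tau<\infty}$ is integrable for every $\mathbb F^0$-stopping time $\tau$ with values in $[0,T]\cup\{\infty\}$. Dominated progressive processes are admissible.

Consumer $i$ has natural demand $Q^i$, effort $\alpha^i$ and accumulated effort $S^i$. The standard consumers have average demand $Q^{st}$. The dynamics are
$$
\begin{aligned}
dQ^i_t&=\mu(Q^i_t,t)dt+\sigma(Q^i_t,t)dW^i_t+\beta(Q^i_{t-},t)d\widetilde N^i_t+\sigma^0(Q^i_t,t)dW^0_t,\\
dQ^{st}_t&=\mu^{st}(Q^{st}_t,t)dt+\sigma^{st}(Q^{st}_t,t)dW^0_t+\beta^{st}(Q^{st}_{t-},t)d\widetilde N^0_t,\\
dS^i_t&=\alpha^i_t\,dt,
\end{aligned}
$$
with $(Q^i_0,S^i_0)=(q^i_0,s^i_0)$ and $Q_0^{st}$ deterministic. The coefficients are continuous, and Lipschitz in the state uniformly in time. Hence $Q^i\in\mathcal S^2(\mathbb F^i)$ and $Q^{st}\in\mathcal S^2(\mathbb F^0)$.

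The contract is active when $J^\theta_t=\mathbf 1_{R_t\le\theta}$ equals one, where $dR_t=dt-R_{t-}dN^0_t$ and $R_0=2\theta$. Given a pricing rule $p$ and a divergence rule $f$, put
$$m_t=\mathbb E[Q^1_t]+\bar\alpha,\qquad p_t(y)=p\big(\pi Q^{st}_t+(1-\pi)y\big).$$
A consumer who uses $x$ while the contract holders use $y$ on average pays
$$B_t(x,y)=x\,p_t(y)+J^\theta_t\,(x-m_t)\,f(y-m_t).$$
With $X^j=Q^j+\alpha^j$ and $\alpha^j\in\mathcal A(\mathbb F^{(n)})$, the total cost of consumer $i$ is
$$J^i_n(\alpha)=I^i(\alpha^i)+\mathbb E\int_0^TB_t\Big(X^i_t,\frac1n\sum_{j=1}^nX^j_t\Big)dt,$$
where
$$I^i(\alpha^i)=\mathbb E\Big[\int_0^T\big(g(\alpha^i_t,S^i_t,Q^i_t)+l(X^i_t)\big)dt+h(S^i_T)\Big].$$

**Definition 2.1.** A profile in $\mathcal A(\mathbb F^{(n)})^n$ is an *$\varepsilon$-Nash equilibrium* if no consumer can lower her cost by more than $\varepsilon$ by switching to another control in $\mathcal A(\mathbb F^{(n)})$.

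**Remark 2.1.** A conditional expectation is unchanged when one adjoins a $\sigma$-field independent of both the variable and the conditioning $\sigma$-field. Adjoining the data of the other consumers, or the increments of the common noise after $t$, gives
$$\mathbb E[\zeta\mid\mathcal F^{(n)}_t]=\mathbb E[\zeta\mid\mathcal F^i_t]\quad\text{for }\zeta\in L^1(\mathcal F^i_T),\tag{2.1}$$
$$\mathbb E[\zeta\mid\mathcal F^0_T]=\mathbb E[\zeta\mid\mathcal F^0_t]\quad\text{for }\zeta\in L^1(\mathcal F^i_t).\tag{2.2}$$
We write $\widehat u$ for the optional projection on $\mathbb F^0$, so that $\widehat u_t=\mathbb E[u_t\mid\mathcal F^0_t]$. If $u$ is dominated, so is $\widehat u$, by Doob's inequality.

**Remark 2.2.** For $u\in\mathcal H^2(\mathbb G)$, the notation $dY=u\,dt+dM$ means that $Y\in\mathcal S^2(\mathbb G)$ and that $M=Y-Y_0-\int_0^\cdot u\,dt$ is a local martingale. Being dominated, $M$ is then a square-integrable martingale. It changes from one equation to the next.

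In $\mathbb F^i$, such a martingale is in a unique way a sum of integrals of predictable $\mathcal H^2$ processes against $W^0,\widetilde N^0,W^i,\widetilde N^i$. In $\mathbb F^0$ the same holds with $W^0,\widetilde N^0$ [16, Chapter III, §4]. Existence and uniqueness in our notation are therefore the same as for the BSDEs with jumps in [1]. This is our only use of martingale representation.

## 3 The mean-field game and the planner's problem

### 3.1 Formulation

Consumer 1 serves as the representative consumer. We drop her index and write $\mathbb F=\mathbb F^1$ and $\mathcal A=\mathcal A(\mathbb F)$.

**Assumption 3.1.** The functions $g,l,h$ are convex and differentiable, with at most quadratic growth. The functions $p,f$ are continuous, with at most linear growth.

**The representative consumer.** For $\xi\in\mathcal H^2(\mathbb F^0)$, let
$$J^{MFG}(\alpha;\xi)=I(\alpha)+\mathbb E\int_0^TB_t(Q_t+\alpha_t,\widehat Q_t+\xi_t)\,dt.$$
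A *mean-field equilibrium* is a control $\alpha\in\mathcal A$ that minimizes $J^{MFG}(\cdot\,;\xi)$ for some $\xi$ with $\widehat\alpha_t=\xi_t$ a.s. for every $t$. The bill $B_t(x,y)$ is affine in $x$, with slope
$$P_t(y)=p_t(y)+J^\theta_tf(y-m_t).$$
Thus $J^{MFG}(\alpha;\xi)=I(\alpha)+\langle P(\widehat Q+\xi),\alpha\rangle$, up to a term that does not involve $\alpha$.

**The central planner.** For $\pi<1$, the planner minimizes over $\mathcal A$ the cost
$$J^C(\alpha)=(1-\pi)J^{MFG}(\alpha;\widehat\alpha)+\pi\,\mathbb E\int_0^T\big(Q^{st}_tp_t(\widehat Q_t+\widehat\alpha_t)+l(Q^{st}_t)\big)dt.$$

### 3.2 Characterization of the optimal controls

A differentiable convex function of quadratic growth has a continuous gradient of linear growth. So, for $\alpha\in\mathcal A$, the process
$$Y^\alpha_t=\mathbb E\Big[h'(S_T)+\int_t^T\partial_sg(\alpha_u,S_u,Q_u)\,du\Bigm|\mathcal F_t\Big]\tag{3.1}$$
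belongs to $\mathcal S^2(\mathbb F)$. It is the unique solution of the adjoint equation $dY=-\partial_sg(\alpha,S,Q)\,dt+dM$, $Y_T=h'(S_T)$. Put
$$\nabla I(\alpha)=\partial_ag(\alpha,S,Q)+l'(Q+\alpha)+Y^\alpha.$$

**Theorem 3.1.** *Let Assumption 3.1 hold and let $\xi\in\mathcal H^2(\mathbb F^0)$. A control $\alpha\in\mathcal A$ minimizes $J^{MFG}(\cdot\,;\xi)$ if and only if*
$$\nabla I(\alpha)+P(\widehat Q+\xi)=0.\tag{3.2}$$

*Proof.* Let $\delta\in\mathcal A$ and $\Delta_t=\int_0^t\delta_u\,du$. By dominated convergence, the derivative of $I$ at $\alpha$ in the direction $\delta$ is
$$\mathbb E\Big[\int_0^T\big((\partial_ag+l')\,\delta_t+\partial_sg\,\Delta_t\big)dt+h'(S_T)\Delta_T\Big].$$
By Fubini's theorem, this equals
$$\mathbb E\int_0^T\delta_t\Big(\partial_ag+l'+h'(S_T)+\int_t^T\partial_sg\,du\Big)dt=\langle\nabla I(\alpha),\delta\rangle,\tag{3.3}$$
where the last step is conditioning on $\mathcal F_t$. Since $J^{MFG}(\cdot\,;\xi)$ is convex, (3.2) is sufficient. For necessity, take $\delta$ to be minus the sign of the left side of (3.2). ∎

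The next result is not used in Section 4. We include it to recover the comparison with the planner made in [1]. For differentiable $p$ and $f$, let $P^\sharp$ be defined like $P$, from the rules $p^\sharp(x)=(xp(x))'$ and $f^\sharp(x)=(xf(x))'$.

**Theorem 3.2.** *Let Assumption 3.1 hold, with $\pi<1$ and $p,f$ differentiable. Every minimizer of $J^C$ satisfies $\nabla I(\alpha)+P^\sharp(\widehat Q+\widehat\alpha)=0$. The converse holds if $J^C$ is convex, for example if $xp(x)$ and $xf(x)$ are convex.*

*Proof.* Conditioning on $\mathcal F^0_t$ gives, up to a constant,
$$J^C(\alpha)=(1-\pi)I(\alpha)+\mathbb E\int_0^T\Phi_t(\widehat Q_t+\widehat\alpha_t)\,dt.$$
Here $\Phi_t(y)=zp(z)+(1-\pi)J^\theta_t(y-m_t)f(y-m_t)$ with $z=\pi Q^{st}_t+(1-\pi)y$, so that $\Phi'_t=(1-\pi)P^\sharp_t$.

Let $\Omega_k$ be the $\mathbb F^0$-progressive set on which the difference quotients of $\Phi_t$ at $\widehat Q_t+\widehat\alpha_t$, with steps of size at most one, are bounded by $k$. These sets increase to $[0,T]\times\Omega$. If $\delta$ is bounded and vanishes off some $\Omega_k$, the same is true of $\widehat\delta$. By (3.3) and dominated convergence, the derivative of $J^C$ in such a direction is
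$$(1-\pi)\big\langle\nabla I(\alpha)+P^\sharp(\widehat Q+\widehat\alpha),\delta\big\rangle.$$
Necessity follows by choosing a sign on $\Omega_k$ as before. Conversely, convexity gives $J^C(\alpha+\delta)\ge J^C(\alpha)$ for all these $\delta$. They are dense in $\mathcal H^2(\mathbb F)$, on which $J^C$ is continuous by the growth conditions. ∎

Convexity of $J^C$ is also invoked in the proof of [1, Theorem 3.2]. If it holds and $p^\sharp,f^\sharp$ are continuous with linear growth, the two theorems show that the planner's optima for $(p,f)$ are exactly the equilibria for $(p^\sharp,f^\sharp)$.

## 4 The linear-quadratic case

### 4.1 Assumptions and the Riccati equation

**Assumption 4.1.** With $A>0$, $C,K,h_2,p_1,f_1\ge0$ and $h_0,h_1,p_0,f_0\in\mathbb R$,
$$g(a,s,q)=\tfrac A2a^2+\tfrac C2s^2,\qquad l(x)=\tfrac K2x^2,\qquad h(s)=h_0+h_1s+\tfrac{h_2}2s^2,$$
$$p(x)=p_0+p_1x,\qquad f(x)=f_0+f_1x.$$

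We set
$$\kappa=A+K>0,\qquad\gamma_t=(1-\pi)p_1+f_1J^\theta_t\ge0.$$
The process $\gamma$ is bounded and $\mathbb F^0$-progressive, and $P_t(y+y')=P_t(y)+\gamma_ty'$.

In the next three statements, $\mathbb G$ is any filtration satisfying the usual conditions.

**Lemma 4.1.** *Let $c$ be bounded and progressive, $u\in\mathcal H^2(\mathbb G)$ and $\zeta\in L^2(\mathcal G_T)$. The equation $dY=(cY-u)\,dt+dM$, $Y_T=\zeta$, has the unique solution*
$$Y_t=\mathbb E\Big[\zeta\,e^{-\int_t^Tc}+\int_t^Tu_s\,e^{-\int_t^sc}\,ds\Bigm|\mathcal G_t\Big].$$

*Proof.* Let $\Gamma_t=e^{-\int_0^tc}$. Both $\Gamma$ and $1/\Gamma$ are bounded. By the product rule, $Y\in\mathcal S^2$ solves the equation if and only if $\Gamma Y+\int_0^\cdot\Gamma u\,dt$ is a martingale with terminal value $\Gamma_T\zeta+\int_0^T\Gamma u\,dt$. This is the stated formula, which defines an element of $\mathcal S^2$ by Doob's inequality. ∎

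**Theorem 4.1 (Riccati BSDE).** *Let $c_0\ge0$ be a constant, $\zeta\ge0$ a bounded $\mathcal G_T$-measurable variable, and $w\ge0$ a bounded progressive process. The equation*
$$d\phi=(w\phi^2-c_0)\,dt+dM,\qquad\phi_T=\zeta,$$
*has a unique bounded solution. It satisfies $0\le\phi\le L:=\|\zeta\|_\infty+c_0T$, and it is deterministic if $\zeta$ and $w$ are.*

*Proof.* For a bounded adapted càdlàg process $y$, let
$$(\Lambda y)_t=\mathbb E\Big[\zeta\,e^{-\int_t^Twy}+c_0\int_t^Te^{-\int_t^swy}\,ds\Bigm|\mathcal G_t\Big].$$
By Lemma 4.1 with $c=wy$, the bounded solutions are exactly the fixed points of $\Lambda$. Since $\Lambda y\ge0$, we may restrict $\Lambda$ to the cone of nonnegative $y$.

On this cone, $0\le\Lambda y\le L$. As $e^{-x}$ is 1-Lipschitz on $[0,\infty)$, we also have
$$|(\Lambda y)_t-(\Lambda y')_t|\le L\|w\|_\infty\,\mathbb E\Big[\int_t^T|y_s-y'_s|\,ds\Bigm|\mathcal G_t\Big].$$
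The cone is complete for the norm $\big\|\sup_te^{-\rho(T-t)}|y_t|\big\|_{L^\infty}$, $\rho>0$. In this norm $\Lambda$ has Lipschitz constant at most $L\|w\|_\infty/\rho$, which is less than one for large $\rho$. Banach's theorem gives a unique fixed point. For deterministic data, the iterates $\Lambda^j0$ are deterministic. ∎

### 4.2 Characterization of the equilibrium

Let $k>0$ be progressive with $k$ and $1/k$ bounded, let $b\in\mathcal H^2(\mathbb G)$, and let $x\in L^2(\mathcal G_0)$. For $a\in\mathcal H^2(\mathbb G)$, write
$$S^a_t=x+\int_0^ta_s\,ds,\qquad Y^a_t=\mathbb E\Big[h_1+h_2S^a_T+C\int_t^TS^a_s\,ds\Bigm|\mathcal G_t\Big].$$
Everything will be reduced to the following equation in the unknown $a$:
$$\mathcal E(\mathbb G,k,b,x):\qquad ka+b+Y^a=0.$$
Theorem 4.1 and Lemma 4.1 provide, one after the other, a unique bounded $\phi$ and a unique $\psi\in\mathcal S^2(\mathbb G)$ with
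$$
\begin{aligned}
d\phi&=\Big(\frac{\phi^2}k-C\Big)dt+dM,&\phi_T&=h_2,\\
d\psi&=\frac\phi k\,(b+\psi)\,dt+dM,&\psi_T&=h_1.
\end{aligned}\tag{4.1}
$$

**Lemma 4.2.** *The equation $\mathcal E(\mathbb G,k,b,x)$ has exactly one solution in $\mathcal H^2(\mathbb G)$, namely*
$$a=-\frac{b+\phi S+\psi}k,\qquad S_t=x\,e^{-\int_0^t\phi/k}-\int_0^te^{-\int_s^t\phi/k}\,\frac{b_s+\psi_s}{k_s}\,ds.\tag{4.2}$$
*This version satisfies the equation at every $t$, and it is dominated if $b$ is.*

*Proof.* For an arbitrary $a\in\mathcal H^2(\mathbb G)$, consider
$$U=ka+b+Y^a,\qquad V=ka+b+\phi S^a+\psi,\qquad D=U-V=Y^a-\phi S^a-\psi.$$
Then $D\in\mathcal S^2$ and $D_T=0$. Since $S^a$ is continuous and of finite variation, the product rule shows that $D$ has drift
$$-CS^a-\Big(\frac{\phi^2}k-C\Big)S^a-\phi a-\frac\phi k(b+\psi)=-\frac\phi kV=\frac\phi k(D-U).$$
If either $V=0$ or $U=0$, Lemma 4.1 gives $D\equiv0$. Hence $U=0$ if and only if $V=0$.

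Now $V=0$ is the pathwise linear differential equation $k\dot S^a=-(b+\phi S^a+\psi)$, $S^a_0=x$. Its unique solution is the process $S\in\mathcal S^2$ in (4.2). For the version (4.2), $V$ and $D$ vanish at every $t$, and so does $U$. The domination is clear from the formula. ∎

Define $\xi^\star$ and then $\alpha^\star$ by (4.1)–(4.2), with the following data:

| Solution | $\mathbb G$ | $k$ | $b$ | $x$ |
|---|---|---|---|---|
| $\xi^\star$ | $\mathbb F^0$ | $\kappa+\gamma$ | $\bar b:=K\widehat Q+P(\widehat Q)$ | $\mathbb E[s_0]$ |
| $\alpha^\star$ | $\mathbb F$ | $\kappa$ | $KQ+P(\widehat Q+\xi^\star)$ | $s_0$ |

Both processes are dominated. Written out, $\kappa+\gamma=A+K+(1-\pi)p_1+f_1J^\theta$ and
$$\bar b=p_0+\pi p_1Q^{st}+\big((1-\pi)p_1+K\big)\widehat Q+J^\theta\big(f_0+f_1(\widehat Q-m)\big).$$
The first row thus gives the Riccati BSDE with jumps, the linear BSDE and the mean control of [1, Section 4.2], with the mean state started at $\mathbb E[s_0]$. The second row gives the Riccati ordinary differential equation, the second linear BSDE and the individual feedback.

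**Theorem 4.2.** *Under Assumption 4.1, $\alpha^\star$ is a mean-field equilibrium, with $\widehat{\alpha}^\star_t=\xi^\star_t$ a.s. for every $t$. It is the only one, up to $dt\otimes d\mathbb P$-null sets.*

*Proof.* By Theorem 3.1, $\alpha\in\mathcal A$ is optimal against $\xi$ if and only if it solves
$$\mathcal E\big(\mathbb F,\kappa,KQ+P(\widehat Q+\xi),s_0\big).\tag{4.3}$$
We condition this equation on $\mathcal F^0_t$. By (2.2) and Fubini's theorem,
$$\mathbb E[S^\alpha_s\mid\mathcal F^0_T]=\mathbb E[s_0]+\int_0^s\widehat\alpha_u\,du.$$
By the tower property, $\mathbb E[Y^\alpha_t\mid\mathcal F^0_t]$ is therefore $Y^{\widehat\alpha}_t$, computed in $\mathbb F^0$ from the initial value $\mathbb E[s_0]$. So (4.3) implies
$$\kappa\widehat\alpha+\gamma\xi+\bar b+Y^{\widehat\alpha}=0.\tag{4.4}$$

*Uniqueness.* At an equilibrium, $\widehat\alpha=\xi$. Then (4.4) is the equation defining $\xi^\star$, so $\xi=\xi^\star$. In turn, (4.3) is the equation defining $\alpha^\star$, so $\alpha=\alpha^\star$.

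*Existence.* The control $\alpha^\star$ is admissible and solves (4.3) for $\xi=\xi^\star$, so it is optimal against $\xi^\star$. By (4.4), $\widehat\alpha^\star$ solves $\mathcal E(\mathbb F^0,\kappa,\gamma\xi^\star+\bar b,\mathbb E[s_0])$. By its definition, $\xi^\star$ solves the same equation. Lemma 4.2 gives $\widehat\alpha^\star=\xi^\star$ a.e., and hence $Y^{\widehat\alpha^\star}\equiv Y^{\xi^\star}$. Both processes satisfy the equation a.s. at each fixed $t$, so they agree a.s. at each $t$. ∎

### 4.3 Approximate Nash equilibria for $n$ players

Let $\alpha^{\star,i}$ be the control $\alpha^\star$ built from $(\mathbb F^i,Q^i,s^i_0)$. The processes $\widehat Q$ and $\xi^\star$ are the same for every $i$. Put
$$X^i=Q^i+\alpha^{\star,i},\qquad Z^i=X^i-(\widehat Q+\xi^\star),\qquad v^i=\gamma X^i-f_1J^\theta m.$$
These processes are dominated and do not depend on $n$.

**Theorem 4.3.** *Under Assumption 4.1, for every $n\ge1$, the profile $(\alpha^{\star,1},\dots,\alpha^{\star,n})$ is an $\varepsilon_n$-Nash equilibrium with*
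$$\varepsilon_n=\frac1\kappa\Big(\frac{\|\gamma Z^1\|^2}n+\frac{\|v^1\|^2}{n^2}\Big).$$

*Proof.* Given $\mathcal F^0_T$, the variables $Z^j_t$ are independent and identically distributed. They are conditionally centred by Theorem 4.2 and (2.2). Therefore $\bar Z=\frac1n\sum_{j\le n}Z^j$ satisfies
$$\|\gamma\bar Z\|^2=\|\gamma Z^1\|^2/n.\tag{4.5}$$

Let consumer $i$ switch to $\alpha^{\star,i}+\delta$, with $\delta\in\mathcal A(\mathbb F^{(n)})$, and let $\Delta_t=\int_0^t\delta_s\,ds$. Denote her cost by $\mathcal J_n(\delta)$. Denote by $\mathcal J(\delta)$ the cost she would have if the empirical average were replaced by $\widehat Q+\xi^\star$.

The empirical average is $\widehat Q+\xi^\star+\bar Z+\delta/n$. Moreover, $B_t(x,y)$ is affine in $y$, with slope $\gamma_tx-f_1J^\theta_tm_t$. Hence
$$\mathcal J_n(\delta)=\mathcal J(\delta)+\langle v^i+\gamma\delta,\ \bar Z+\delta/n\rangle.\tag{4.6}$$

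The functional $\mathcal J$ is quadratic. Its linear part is found as in (3.3), now conditioning on $\mathcal F^{(n)}_t$. By (2.1), this does not change the adjoint process of $\alpha^{\star,i}$, so the linear part vanishes by (3.2). Subtracting from (4.6) its value at $\delta=0$, and setting $r=\gamma\bar Z+v^i/n$, we obtain
$$\mathcal J_n(\delta)-\mathcal J_n(0)=\langle r,\delta\rangle+\frac\kappa2\|\delta\|^2+\frac C2\|\Delta\|^2+\frac{h_2}2\mathbb E[\Delta_T^2]+\frac1n\langle\gamma\delta,\delta\rangle.\tag{4.7}$$
The last three terms are nonnegative. Completing the square in the first two gives
$$\mathcal J_n(\delta)-\mathcal J_n(0)\ge-\frac{\|r\|^2}{2\kappa}\ge-\frac1\kappa\Big(\|\gamma\bar Z\|^2+\frac{\|v^i\|^2}{n^2}\Big)=-\varepsilon_n,$$
by (4.5). ∎

**Remark 4.1.** Under Assumption 4.1, the identities (4.6) and (4.7) have three further consequences.

1. *The costs converge.* For $j\ne i$, the process $Z^j$ is orthogonal to $\mathcal H^2(\mathbb F^i)$. So (4.6) gives $\mathcal J_n(0)=J^{MFG}(\alpha^\star;\xi^\star)+\langle v^1,Z^1\rangle/n$.
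2. *The order $1/n$ is exact when $\gamma Z^1\ne0$.* The quadratic terms of (4.7) are at most $\frac{\kappa'}2\|\delta\|^2$, where $\kappa'=\kappa+CT^2+h_2T+2\|\gamma\|_\infty$. The admissible deviation $\delta=-r/\kappa'$ thus gains at least $\|r\|^2/(2\kappa')$, and $n\|r\|^2\to\|\gamma Z^1\|^2$.
3. *Deviations based on private information gain only $O(n^{-2})$.* If $\delta\in\mathcal A(\mathbb F^i)$, the orthogonality in item 1 allows us to replace $r$ by $(\gamma Z^i+v^i)/n$ in (4.7).
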